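# Instance-Optimal Attribute Recommendation with Additive Slack for All Label-Invariant Lipschitz Metrics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attribute recommendation ranks the $d$ columns of a table by how much their distributions differ between two subsets of records. Sampling algorithms stop once their confidence intervals settle the ranking, but their analyses do not compare this stopping time with what the data at hand requires. We compare it with OPT, the number of samples needed by a verifier that is told the unlabeled histograms of all attributes and only has to certify one answer. Sampling is with replacement, and no bound on support sizes is promised to either side.

We give one algorithm for all metric functions that are label-invariant and Lipschitz in $\ell_1$. Given an additive slack $\gamma$ in the scores and a failure probability $\delta$, it uses $O(m+m/(\gamma^2\log m))$ samples, where $m=\mathrm{OPT}+\mathrm{poly}(\log(d/\delta)/\gamma)$, provided that $\delta\le\min\{1/100,\,1/(d\ln m)\}$. Thus, for any fixed slack, it is within an absolute constant factor of the verifier on every sufficiently hard instance in this range. For the Earth Mover (total variation) distance, its intervals can be computed in polynomial time. We also show that if the slack is polynomially small in OPT, some metric functions in the class force a polynomial loss.

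## 1 INTRODUCTION

An analyst selects two subsets of a table and asks which $k$ attributes distinguish them best. Each attribute is scored by a metric function of its two distributions. SeeDB [22] and TopKAttr [23] answer such queries from samples. Chen, Zhang, Huang and Wang [6] found that no single metric suits every analysis. They therefore built AFFAIR, a framework for several metrics whose confidence intervals adapt to the sampled frequencies, and left further metrics to future work.

This raises a basic question. **Can one framework, for a broad class of metrics, stop on each input about as early as any sound method could?**

Worst-case analysis does not answer it. For an attribute with $s$ values, estimating the Earth Mover distance to constant accuracy takes $\Theta(s/\log s)$ samples in the worst case [13, 19]. Some attributes of the same cardinality need only $O(s^{2/3})$ samples (Example 1).

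The appropriate standard is instance optimality, which Fagin, Lotem and Naor [7] introduced for top-$k$ aggregation. For large-alphabet distributions, it is known only in special cases. Blanc, Canonne and Waingarten [5] obtain a polylogarithmic ratio for uniformity testing and ask which other symmetric properties admit such a result. For closeness testing without slack, a polynomial loss is unavoidable [1].

**Main contributions.** We show that an arbitrarily small fixed slack in the scores permits a constant ratio, for a whole class of metrics at once.

- **Instance optimality (Thm. 1).** Consider any label-invariant, $\ell_1$-Lipschitz metric and any top-$k$, ranking, threshold or estimation query. For $\delta$ in the range given in the abstract, our algorithm returns an answer that is correct up to $\gamma$ after
$$O(\mathrm{OPT})+O(e^{1/\gamma^2})+\mathrm{poly}(\log(d/\delta)/\gamma)$$
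samples. The constant in front of OPT depends on neither the metric, the slack nor the support sizes. The exponential term can be traded for a factor $1+1/(\gamma^2\log \mathrm{OPT})$.
- **Polynomial time (Thm. 2).** For the Earth Mover distance and other Lipschitz $f$-divergences, the intervals are values of linear programs of polynomial size.
- **Necessity of slack (Thm. 3).** For general metrics in the class, slack $\mathrm{OPT}^{-a}$ forces a polynomial loss, however small the constant $a>0$ is.

The main idea is a random *hybrid* of the true input and any input that our confidence region fails to exclude. The hybrid has nearly the score of the latter. Yet, with a constant factor fewer samples, no test can reliably tell it from the truth. Whatever uncertainty remains in our intervals therefore also remains for the verifier.

## 2 PRELIMINARIES

### 2.1 Problem Statement

An *instance* $I$ consists of two finitely supported distributions on records in $\mathbb N^d$, such as the uniform distributions on two subsets of a table. A *draw* returns one independent record from each, and the cost of an algorithm is its number of draws. No algorithm is promised a bound on the table size or on the support sizes. Attribute $\alpha$ has a pair of marginals $P_\alpha=(p_1,p_2)$. A *relabeling* of a pair applies the same bijection to the values of both distributions.

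**Definition 1 (Admissible metric).** *A real function $D$ of pairs is admissible if it is invariant under relabeling and*
$$|D(p_1,p_2)-D(p_1',p_2')|\le\|p_1-p_1'\|_1+\|p_2-p_2'\|_1 .$$

The Earth Mover distance $\frac12\|p_1-p_2\|_1$ of [6, 23] is admissible, as are the Euclidean and Chebyshev distances. So is the $\ell_1$ distance to any label-invariant property. Maxima and medians of admissible metrics are admissible. The Kolmogorov–Smirnov distance is not, because it uses the order of the values.

Write $D_\alpha=D(P_\alpha)$, and let $D_0=0$ be the score of a dummy attribute.

**Definition 2 (Query).** *A claim is an inequality $D_\alpha-D_\beta\le c$ with distinct $\alpha,\beta\in\{0,\dots,d\}$. An answer is a finite set of claims, and a query is a family of allowed answers. An answer is $\gamma$-valid if every claim holds with $c+\gamma$ in place of $c$. It is valid if it is $0$-valid.*

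A *top-$k$* answer with tolerance $\epsilon\ge0$ names a $k$-set $S$ and claims $D_\beta-D_\alpha\le\epsilon$ for all $\alpha\in S$ and $\beta\notin S$. An *estimation* answer names numbers $v_\alpha$ and claims $|D_\alpha-v_\alpha|\le\epsilon$ for all $\alpha$. One may also estimate only on $S$ and claim $D_\beta\le\min_Sv_\alpha+\epsilon$ outside $S$. Such an answer meets the approximate top-$k$ requirement of [6].

Two instances are *similar* if, for every attribute, their pairs of marginals agree up to relabeling.

**Definition 3 (Instance complexity).** *$\mathrm{OPT}_\delta(I)$ is the least number of draws of a randomized verifier that either outputs an allowed answer or abstains, and satisfies two conditions:*

- *On every instance, it outputs an invalid answer with probability at most $\delta$.*
- *There is one answer that it outputs with probability at least $1-\delta$ on every instance similar to $I$.*

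*For the estimation query, the second condition only requires it to output some answer with that probability.*

The verifier may be designed for $I$, so it knows all the scores of $I$. If $I$ has a unique valid answer, as for exact top-$k$ without ties, then any sound algorithm that succeeds quickly on all similar instances is a verifier. The same holds for estimation. For other queries with several valid answers, OPT is the cost of certifying the cheapest fixed one.

Throughout, $\delta\le1/100$ and $0<\gamma\le1$. The letter $C$ denotes absolute constants, and $C_0,\dots,C_3$ are fixed, sufficiently large ones.

**Table 1: Main notation.**

| Notation | Meaning |
|---|---|
| $\mu,\nu$ | The true histogram and a candidate histogram |
| $N,\ hN$ | Mean sizes of the two samples in one iteration |
| $F,\ \phi_\nu$ | Observed and expected fingerprints |
| $W$ | Transport distance between histograms |
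| $\mathcal R,\ \ell$ | The confidence region and its confidence parameter |
| $T$ | The factor by which the sample is shrunk in the analysis |

### 2.2 Existing Solutions

**Plug-in solutions.** TopKAttr and AFFAIR bound the error of the empirical score by the errors of the two empirical distributions. For the Earth Mover distance, AFFAIR sums one radius per value, so a small constant total radius requires $\Omega(s)$ draws. Its running-time analysis, which is logarithmic in $s$, is carried out for the Kolmogorov–Smirnov radius.

**Worst-case optimal solutions.** Estimators based on fingerprints or polynomial approximation [2, 9, 13, 18, 19] save a logarithmic factor, which is the most possible in the worst case. Individual instances can allow far more.

**Example 1.** Let $p_1=p_2$ be uniform on $s$ values, and put $u=(p_1+p_2)/2$. As in [4], collision counts from $O(s^{2/3})$ draws certify, with constant confidence, that $\|u\|_2^2\approx1/s$, $\|u\|_3^3\approx1/s^2$ and $\|p_1-p_2\|_2^2\ll1/s$. By Chebyshev's inequality, the first two facts put almost all of the mass on $O(s)$ values. By Cauchy–Schwarz, the third then bounds the Earth Mover distance by a small constant.

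An instance-optimal framework must match every shortcut of this kind without being told which one applies.

## 3 APPROXIMATION OF METRIC FUNCTIONS

We first define a confidence region that does not depend on the metric. We then show that the resulting intervals are essentially as informative as any verifier. Proofs are deferred to Sec. 5.

### 3.1 Lower and Upper Bounds from Fingerprints

**Histograms.** Fix an attribute and a number $N$. For $z\in[0,\infty)^2$, write $|z|=z_1+z_2$. The *histogram* of $P=(p_1,p_2)$ is the measure $\mu_P$ with a unit atom at $z_i=(Np_{1i},Np_{2i})$ for every value $i$ in the support. Let $\mathcal H$ consist of all finitely supported nonnegative measures $\nu$ on $[0,\infty)^2\setminus\{0\}$ with $\int z_1\,d\nu=\int z_2\,d\nu=N$. Fractional weights are allowed. Define
$$W(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu):\ f(0)=0,\ f\text{ is 1-Lipschitz in }\ell_1\Big\}.$$

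Pad two histograms with atoms at $0$ so that they have equally many atoms. Kantorovich duality and Birkhoff's theorem then show that $W(\mu_P,\mu_Q)/N$ is the least $\ell_1$ distance between $P$ and a relabeling of $Q$. Hence an admissible $D$ is $(1/N)$-Lipschitz in $W$. Fix any extension to $\mathcal H$ with the same constant, for example $D(\nu)=\inf_P\{D(P)+W(\mu_P,\nu)/N\}$.

**Fingerprints.** A *Poisson sample of size $N$* takes an independent $\mathrm{Poi}(N)$ number of records from each subset. The count vectors of different values are then independent, with laws $\pi_{z_i}$, where
$$\pi_z(x)=e^{-|z|}\frac{z_1^{x_1}z_2^{x_2}}{x_1!\,x_2!}.$$
For $x\ne0$, the *fingerprint* entry $F(x)$ is the number of values with count vector $x$. Put
$$\phi_\nu(x)=\int\pi_z(x)\,d\nu(z),\qquad \phi^h_\nu(x)=\int\pi_{hz}(x)\,d\nu(z).$$
We also regard these as measures on the nonzero lattice points.

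**The confidence region.** In this section, $N$ exceeds a large absolute constant, $1\le h\le N^{1/30}$, and $1\le\ell\le N^{1/6}$. Let $L=\lceil\log_2N\rceil$. Take Poisson samples of sizes $N$ and $hN$, with fingerprints $F$ and $F'$. The region $\mathcal R$ is the set of $\nu\in\mathcal H$ satisfying
$$\big|\sqrt{\phi_\nu(x)}-\sqrt{F(x)}\big|\le2\sqrt{\ell+2|x|}\qquad(1\le|x|\le L),\tag{1}$$
$$W(\phi^h_\nu,F')\le C_1(hN)^{7/8}.\tag{2}$$
Our bounds are $\underline D=\inf_{\mathcal R}D$ and $\overline D=\sup_{\mathcal R}D$. Fitting a histogram to a fingerprint in this way follows Valiant and Valiant [18].

**Lemma 1.** *With probability at least $1-2e^{-\ell}$, the two samples use at most $4hN$ draws, and the true histogram $\mu$ satisfies (1) and (2) with half the stated tolerances.*

### 3.2 The Hybrid Histogram

Fix the samples and suppose that $\mu\in\mathcal R$. For $T\ge10$, define
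$$\omega(z)=e^{-(1-1/T)|z|}.$$
Given $\nu\in\mathcal R$, form the random *hybrid* $\mu^\nu$ in two steps:

1. Mark each atom $z_i$ of $\mu$ independently with probability $\omega(z_i)$, and delete the marked atoms.
2. Add the points of an independent Poisson process with intensity $\omega\nu$.

The hybrid keeps the frequent values of $\mu$ and takes its rare values from $\nu$. It has integer weights even when $\nu$ does not. Constraint (2) makes it close to $\nu$.

**Lemma 2.** *For every $\nu\in\mathcal R$, with probability at least $1-e^{-N^{1/5}}$,*
$$W(\mu^\nu,\nu)\le\frac{CN}{\sqrt{h\ln N}}.$$

Now shrink the sample by the factor $T$, so that an atom at $z$ produces counts with law $\pi_{z/T}$. Let $\Phi$ be the resulting law of the fingerprint of $\mu$. Let $\Phi^\nu$ be the law for $\mu^\nu$, averaged over the hybrid. The weight $\omega$ is chosen to give the identity
$$\omega(z)\,\pi_{z/T}(x)=T^{-|x|}\pi_z(x).\tag{3}$$
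The discrepancies allowed by (1) are therefore damped geometrically in $|x|$. This is why no logarithmic factor is lost.

**Lemma 3.** *There is a single law $\Psi$ on fingerprints such that $\mathrm{KL}(\Psi\|\Phi)\le C\ell/T$, and $\mathrm{KL}(\Psi\|\Phi^\nu)\le C\ell/T$ for every $\nu\in\mathcal R$.*

### 3.3 Optimality of the Bounds

Form a region for every attribute, and set $\underline D_0=\overline D_0=0$.

**Lemma 4.** *Let $D$ be admissible, and suppose that every region contains its true histogram. Suppose also that*
$$\ell\ge\ln\frac1\delta,\qquad h\ge\frac{C_2}{\gamma^2\ln N},\qquad N\ge\frac{4C_3\,\ell}{\ln(1/\delta)}\,\mathrm{OPT}_\delta(I).$$
*Then some allowed answer satisfies $\overline D_\alpha-\underline D_\beta\le c+\gamma/2$ for each of its claims $D_\alpha-D_\beta\le c$.*

## 4 APPROXIMATE TOP-$k$ QUERY PROCESSING

**The algorithm.** Algo. 1 doubles the sample size, as in [6], until the intervals support an answer. It handles every query of Def. 2.

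> **Algorithm 1: Instance-Optimal Recommendation**
>
> **Input:** a metric $D$, a query, $\gamma$ and $\delta$.
>
> Set $N_0=(\ln(d/\delta)/\gamma)^{C_0}$. For $t=\lceil\log_2N_0\rceil,\lceil\log_2N_0\rceil+1,\dots$:
>
> 1. Set $N=2^t$, $\ell=\ln(4dt^2/\delta)$ and $h=\lceil C_2/(\gamma^2\ln N)\rceil$.
> 2. Take fresh Poisson samples of sizes $N$ and $hN$.
> 3. Compute $\underline D_\alpha$ and $\overline D_\alpha$ for every attribute.
> 4. If an allowed answer has $\overline D_\alpha-\underline D_\beta\le c+\gamma$ for each of its claims, return it.

**Guarantees.** Our main result bounds the cost on each instance.

**Theorem 1.** *Fix an admissible metric, a query and an instance $I$. Put*
$$m=\mathrm{OPT}_\delta(I)+N_0,\qquad \kappa=1+\frac{\ln(d\ln m)}{\ln(1/\delta)}.$$
*With probability at least $1-\delta$, any answer that Algo. 1 returns is $\gamma$-valid and, if $m$ is finite, it returns one within*
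$$C\,\kappa\,m\Big(1+\frac1{\gamma^2\ln m}\Big)$$
*draws. If $\delta\le1/(d\ln m)$, this bound is $O(m+e^{1/\gamma^2})$.*

The last condition is mild. For example, [6] takes $\delta$ to be the reciprocal of the number of records.

**Theorem 2.** *Let $D(p_1,p_2)=\sum_if(p_{1i},p_{2i})$, where $f$ is 1-Lipschitz in $\ell_1$, positively homogeneous of degree one, and computable in polynomial time. Then Step 3 can be implemented by linear programming in time $d\cdot\mathrm{poly}(N)$, and Thm. 1 still holds.*

The Earth Mover distance is the case $f(a,b)=|a-b|/2$.

For constant $d$ and $\delta$, Thm. 1 gives cost $\mathrm{OPT}^{1+o(1)}$ whenever $\gamma=\mathrm{OPT}^{-o(1)}$. This cannot be extended to polynomially small slack.

**Theorem 3.** *For every $A\ge1$ there is $c>0$ with the following property. For arbitrarily small $\gamma$, there are an admissible metric, a threshold query on one attribute, and a number $m\ge\gamma^{-A}$. Consider any algorithm that, on every instance, returns an answer that is not $\gamma$-valid with probability at most $1/100$. On some instance with $\mathrm{OPT}_{1/100}\le m$, it makes more than $m^{1+c}$ draws with probability at least $1/2$.*

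The metric in Thm. 3 is constructed for the purpose and is not one of the standard distances.

## 5 THEORETICAL ANALYSIS

**Proof of Lem. 1.** Each $F(x)$ is a sum of independent Bernoulli variables. The Chernoff bound and the inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ give
$$\mathbb P\big(|\sqrt{F(x)}-\sqrt{\phi_\mu(x)}|>v\big)\le2e^{-v^2}.$$
So (1) with half tolerance fails with probability at most $\sum_{x\neq0}2e^{-\ell-2|x|}\le e^{-\ell}$.

For (2), put $N'=hN$ and $R=N'^{1/4}$. Value $i$ has counts $X_i$ with mean $w_i=hz_i$, and $\sum_i|w_i|=2N'$. A value with $|w_i|>R$ contributes at most
$$2\,\mathbb E\|X_i-w_i\|_1\le3|w_i|/\sqrt R$$
to $\mathbb EW(\phi^h_\mu,F')$.

Let $F''$ be the fingerprint of the remaining values. They contribute at most $\sum_x|x|\,\mathbb E|F''(x)-\mathbb EF''(x)|$. Since $\mathrm{Var}\,F''(x)\le\mathbb EF''(x)$, Cauchy–Schwarz bounds the terms with $|x|\le2R+1$ by $CR^{3/2}\sqrt{N'}$. The other terms total at most
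$$2\sum_{|w_i|\le R}|w_i|\,\mathbb P(|X_i|>2R)\le4N'/R.$$
Thus $\mathbb EW\le CN'^{7/8}$.

Adding or deleting a record changes $W$ by at most one. Except with probability $e^{-\Omega(N'^{3/4})}$, both record counts of the second sample are within $N'^{7/8}$ of $N'$. Given such counts, the conditional mean of $W$ is still $O(N'^{7/8})$. McDiarmid's inequality then gives $W\le C_1N'^{7/8}/2$, except with probability $e^{-\Omega(N'^{3/4})}$. More than $4hN$ draws are needed with probability $e^{-\Omega(N)}$. These failure probabilities total at most $e^{-\ell}$. □

**Proof of Lem. 2.** The mean of the hybrid is $\bar\mu=(1-\omega)\mu+\omega\nu$. Steps 1–3 bound $W(\bar\mu,\nu)$, and Step 4 bounds $W(\mu^\nu,\bar\mu)$.

Fix a 1-Lipschitz $f$ with $f(0)=0$, and put $g(w)=h\,f(w/h)\,(1-\omega(w/h))$. Then
$$\int f\,d(\bar\mu-\nu)=\frac1h\int g(hz)\,d(\mu-\nu)(z).\tag{4}$$
We have $|g(w)|\le|w|$, and the partial derivatives of $g$ are at most $2\min(1,|w|/h)$ in absolute value.

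Let $Z=h\ln N$. We will construct a function $b$ on the lattice, with $b(0)=0$, such that
$$\Big|g(w)-\sum_xb(x)\pi_w(x)\Big|\le\frac{C|w|}{\sqrt Z}\ \text{ for all }w,\qquad \mathrm{Lip}(b)\le Ch^2N^{1/32}\ln^3N.\tag{5}$$
Both $\mu$ and $\nu$ satisfy (2), so (4) is then at most
$$CN/\sqrt Z+Ch^2N^{29/32}\ln^3N.$$
Since $h\le N^{1/30}$, this gives $W(\bar\mu,\nu)\le CN/\sqrt Z$.

*Step 1: large arguments.* Let $\chi$ equal $0$ on $[0,1]$, equal $1$ on $[2,\infty)$, and be linear in between. Put $g_2(w)=g(w)\chi(|w|/Z)$ and $g_1=g-g_2$. The function $g_2$ is 4-Lipschitz. Let $X\sim\pi_w$. If $|w|\ge Z/2$, then
$$|\mathbb Eg_2(X)-g_2(w)|\le4\sqrt{2|w|}\le8|w|/\sqrt Z.$$
If $|w|<Z/2$, then $g_2(w)=0$ and $|g_2(X)|\le8(|X|-|w|)^2/Z$, which has mean $8|w|/Z$. So the restriction of $g_2$ to the lattice approximates $g_2$ as required.

*Step 2: smoothing in square-root coordinates.* Define $G(y)=g_1(y_1^2,y_2^2)$ on $\mathbb R^2$, and let $\|y\|$ be the Euclidean norm. The function $G$ is even in each coordinate, and $\int|G|\le CZ^2$. Also
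$$\|\nabla G(y)\|\le C\|y\|\min(1,\|y\|^2/h)\le C\|y\|^2/\sqrt h .$$

Fix a radial Schwartz function $K$ with integral one whose Fourier transform is supported in the unit disc. Put $B=\sqrt{(\ln N)/8}$, $K_B(y)=B^2K(By)$ and $\tilde G=G*K_B$. The gradient bound gives
$$|\tilde G(y)-G(y)|\le C\,\frac{\|y\|^2+B^{-2}}{B\sqrt h}.$$
For $\|y\|\ge1/B$, it follows that
$$|\tilde G(y)-\tilde G(0)-G(y)|\le\frac{C\|y\|^2}{B\sqrt h}.\tag{6}$$
For $\|y\|\le1/B$, we have $|G(y)|\le C\|y\|^3/\sqrt h$. Evenness gives $\nabla\tilde G(0)=0$. On this disc, the Hessian $\nabla G*\nabla K_B$ of $\tilde G$ has norm at most $C/(B\sqrt h)$. Hence (6) holds for all $y$.

*Step 3: unbiased estimation.* Let $\Gamma_x$ be a Gamma variable with shape $x+\frac12$ and scale one. We use the Poisson mixture representation of the noncentral chi-squared law: if $X\sim\mathrm{Poi}(v)$, then $\Gamma_X$ is distributed as $(\sqrt v+\mathcal N(0,\frac12))^2$. Therefore the function
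$$e_\tau(x)=e^{\tau^2/4}\,\mathbb E\cos(\tau\sqrt{\Gamma_x})$$
satisfies $\mathbb Ee_\tau(X)=\cos(\tau\sqrt v)$, $e_\tau(0)=1$ and $|e_\tau|\le e^{\tau^2/4}$.

Fourier inversion and evenness give
$$\tilde G(y)=\int_{\|\tau\|\le B}\cos(\tau_1y_1)\cos(\tau_2y_2)\,\sigma(\tau)\,d\tau,\qquad|\sigma|\le CZ^2.$$
Set $b_1(x)=\int(e_{\tau_1}(x_1)e_{\tau_2}(x_2)-1)\,\sigma(\tau)\,d\tau$. Then $b_1(0)=0$ and $|b_1|\le CB^2Z^2N^{1/32}$. Its mean under $\pi_w$ is $\tilde G(\sqrt{w_1},\sqrt{w_2})-\tilde G(0)$. A bounded function on the lattice is Lipschitz with twice its bound. By (6) and Step 1, $b=b_1+g_2$ satisfies (5).

*Step 4: concentration of the hybrid.* Put $R=N^{1/4}$ and $\xi=N^{-1/8}$. Except with probability $4Ne^{-R/2}$, no atom with $|z|>R$ is added or deleted. That range then contributes at most $4Ne^{-R/2}$ to $W(\mu^\nu,\bar\mu)$.

Split the remaining range into shells $s/2<|z|\le s$, for $s=R,R/2,\dots$. Split each shell into $O(\xi^{-2})$ cells of $\ell_1$ diameter at most $\xi s$. For a cell $c$, let $s_c$ be its scale, and put $v_c=(\mu+\nu)(c)$ and $\Delta_c=\mu^\nu(c)-\bar\mu(c)$. Then $\sum_cs_cv_c\le8N$ and $\sum_cs_c\le CR\xi^{-2}$. Rounding within cells bounds the contribution of this range by
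$$16\xi N+2\sum_cs_c|\Delta_c|.$$

Each $\Delta_c$ is a centered sum of independent Bernoulli and Poisson variables. Bernstein's inequality gives $\|\Delta_c\|_{L^R}\le C(\sqrt{Rv_c}+R)$. By Minkowski's inequality and Cauchy–Schwarz,
$$\Big\|\sum_cs_c|\Delta_c|\Big\|_{L^R}\le C\big(R\sqrt N/\xi+R^2/\xi^2\big)\le CN^{7/8}.$$
By Markov's inequality, $W(\mu^\nu,\bar\mu)\le CN^{7/8}\le CN/\sqrt Z$, except with total probability $e^{-R}+4Ne^{-R/2}\le e^{-N^{1/5}}$. □

The proof of Lem. 3 uses a relative-entropy form of the Poisson approximation of Roos [17]. We prove it by the Charlier–Parseval method [24]. A similar determinant bound appears in [10].

**Lemma 5.** *Suppose that finitely many items independently choose at most one of finitely many categories, item $i$ choosing $x$ with probability $r_i(x)$. Let $V$ be the vector of category counts, and let $b=\mathbb EV$. If $\sum_x\max_ir_i(x)\le\theta\le1/2$, then $\mathrm{KL}(V\|\mathrm{Poi}(b))\le2\theta$, where $\mathrm{Poi}(b)$ has independent entries.*

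**Proof.** Discard the categories with $b_x=0$. Define the Charlier polynomials by
$$\prod_x(1+u_x)^{v_x}e^{-b_xu_x}=\sum_nH_n(v)\,u^n/n!,$$
where $n$ is a multi-index. They form an orthogonal basis of $L^2(\mathrm{Poi}(b))$, with squared norms $n!\,b^n$.

Let the $u_x$ be independent circular complex Gaussians with $\mathbb E|u_x|^2=1/b_x$. The monomials $u^n$ are orthogonal, with squared norms $n!/b^n$. Applying Parseval's identity twice gives
$$1+\chi^2(V\|\mathrm{Poi}(b))=\sum_n\frac{(\mathbb EH_n(V))^2}{n!\,b^n}=\mathbb E_u\prod_i\big|(1+r_i\cdot u)e^{-r_i\cdot u}\big|^2.$$
Since $|(1+w)e^{-w}|^2\le e^{|w|^2}$, the right side is at most
$$\mathbb E\exp\sum_i|r_i\cdot u|^2=\prod_j(1-\lambda_j)^{-1}.$$
Here the $\lambda_j\ge0$ are the eigenvalues of the quadratic form in standardized coordinates. Their sum is $\sum_{i,x}r_i(x)^2/b_x\le\theta$. Hence $\mathrm{KL}\le\ln(1+\chi^2)\le-\ln(1-\theta)\le2\theta$. □

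**Proof of Lem. 3.** For $\nu\in\mathcal R$, put $a^\nu_x=T^{-|x|}\phi_\nu(x)$. Let $\tilde a_x=\inf_{\nu\in\mathcal R}a_x^\nu$ for $|x|\le L$, and let $\tilde a_x=0$ otherwise. We read $0/0$ as $0$. By (1) and $\sum_{x\ne0}\phi_\nu(x)\le2N$, every $\nu\in\mathcal R$, including $\mu$, satisfies
$$\sum_{x\ne0}\frac{(a^\nu_x-\tilde a_x)^2}{a^\nu_x}\le64\sum_{x\ne0}T^{-|x|}(\ell+2|x|)+2NT^{-L-1}\le\frac{C\ell}T.\tag{7}$$

*Decomposing the fingerprint.* Generate counts $X_i\sim\pi_{z_i/T}$ and, independently, the marks of Sec. 3.2. Let $J$ be the set of values that are marked or have $X_i=0$. Let $U$ be the fingerprint of the values outside $J$. Put $c_i=\mathbb P(i\in J)$, so that $c_i\ge e^{-|z_i|/T}$.

Given $(J,U)$, the counts of the values in $J$ are independent. By (3), value $i\in J$ has count vector $x\ne0$ with probability
$$\rho_i(x)=\frac{T^{-|x|}\pi_{z_i}(x)}{c_i}\le(T-1)^{-|x|}\pi_{(1-1/T)z_i}(x)\le(T-1)^{-|x|}.$$
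Note that $\sum_ic_i\rho_i(x)=a^\mu_x$, and that $\theta:=\sum_{x\ne0}(T-1)^{-|x|}\le3/T$.

Thus $\Phi$ is the law of $U$ plus the fingerprint generated by $(\rho_i)_{i\in J}$. The unmarked values have fingerprint exactly $U$. So, by (3), $\Phi^\nu$ is the law of $U$ plus a $\mathrm{Poi}(a^\nu)$ vector independent of $(J,U)$.

Define $\Psi$ in the same way as $\Phi$, but replace $\rho_i(x)$ by $r_i(x)=t_x\rho_i(x)$, where $t_x=\tilde a_x/a_x^\mu\in[0,1]$. The removed probability goes to $x=0$. In all three constructions, $(J,U)$ has the same law. By the chain rule and data processing, it suffices to bound the expected conditional divergences.

*Comparison with $\Phi$.* Cauchy–Schwarz and $\rho_i(0)\ge1-\theta$ give $\chi^2(r_i\|\rho_i)\le2\sum_{x\neq0}\rho_i(x)(1-t_x)^2$. Hence, by (7),
$$\mathrm{KL}(\Psi\|\Phi)\le\sum_ic_i\,\chi^2(r_i\|\rho_i)\le2\sum_{x\ne0}a^\mu_x(1-t_x)^2\le C\ell/T.$$

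*Comparison with $\Phi^\nu$.* Given $J$, let $V$ be the fingerprint generated by $(r_i)_{i\in J}$. Its mean is $b_x=\sum_{i\in J}r_i(x)$. The log-likelihood ratio of two Poisson vectors is affine in the counts. Using Lem. 5, we get
$$\mathrm{KL}(V\|\mathrm{Poi}(a^\nu))=\mathrm{KL}(V\|\mathrm{Poi}(b))+\mathrm{KL}(\mathrm{Poi}(b)\|\mathrm{Poi}(a^\nu))\le2\theta+\sum_{x\ne0}\frac{(b_x-a^\nu_x)^2}{a_x^\nu}.$$
Over the choice of $J$, we have $\mathbb Eb_x=\tilde a_x$ and $\mathrm{Var}\,b_x\le(T-1)^{-|x|}\tilde a_x$. Since $\tilde a_x\le a^\nu_x$, (7) bounds the expectation by $3\theta+C\ell/T$. □

**Proof of Lem. 4.** Set $T=C_3\ell/\ln(1/\delta)$. An optimal verifier makes at most $N/(4T)$ draws.

*Running the verifier on fingerprints.* Suppose that we are given the fingerprints of one or two attributes. Simulate the verifier's input as follows:

1. For each given fingerprint, assign distinct uniformly random labels from a very large finite set to the observed values.
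2. Shuffle the occurrences within each subset, and keep as many as the verifier needs. Abstain if there are too few occurrences or labels.
3. Generate every other column independently from a random relabeling of its true marginals.

Suppose that each given fingerprint arises, at scale $1/T$, from a list of atoms whose two coordinate sums are at least $N/2$. Too few occurrences arise with probability at most $4e^{-N/(16T)}$. Apart from this event and a shortage of labels, the simulation is a run of the verifier on a randomly relabeled instance with independent columns. In that instance, the marginals of the given attributes are the normalized lists. For the true histograms, the instance is similar to $I$.

*Scores of hybrids.* By Lem. 2 and the choice of $C_2$, we have $W(\mu^\nu,\nu)\le\gamma N/12$, except with probability $e^{-N^{1/5}}$. Both coordinate sums of $\mu^\nu$ are then within $\gamma N/12$ of $N$. Normalizing them moves the hybrid by at most $\gamma N/6$ in $W$. Its score is therefore within $\gamma/4$ of $D(\nu)$.

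We have $\delta\ge e^{-N^{1/6}}$ and $T\le C_3N^{1/6}$. So, with enough labels, all exceptional events above have total probability at most $\delta$.

*Changing measure.* Feed the simulation independent fingerprints drawn from the laws $\Psi$ of Lem. 3. For large $C_3$, the divergence of this experiment from the true one, or from any hybrid one, is at most $0.1\ln(1/(2\delta))$. For any laws $\mathbb P,\mathbb Q$ and any event $E$,
$$\mathbb P(E)\ln\frac1{\mathbb Q(E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2.$$
Since $\delta\le1/100$, we obtain the following fact.

(∗) *An event of probability at most $2\delta$ in the true experiment, or in some hybrid experiment, has probability below $1/3$ in the $\Psi$ experiment.*

Now take a claim $D_\alpha-D_\beta\le c$ of the verifier's fixed answer. Suppose that $D(\nu_\alpha)-D(\nu_\beta)>c+\gamma/2$ for some members $\nu_\alpha,\nu_\beta$ of the two regions. If one index is $0$, use only the other attribute. Outside the exceptional events, the hybrids violate the claim. So the verifier outputs its fixed answer with probability at most $2\delta$ in the hybrid experiment. It fails to output that answer with probability at most $2\delta$ in the true experiment. These two events are complementary, which contradicts (∗).

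For the estimation query, suppose that one region contains $\nu,\nu'$ with $D(\nu)-D(\nu')>2\epsilon+\gamma/2$. At least one of three events must occur:

- The verifier abstains.
- Its estimate is below $D(\nu)-\gamma/4-\epsilon$.
- Its estimate is above $D(\nu')+\gamma/4+\epsilon$.

Their probabilities are at most $2\delta$ under $\Phi$, $\Phi^\nu$ and $\Phi^{\nu'}$, respectively. This again contradicts (∗). Hence every interval has length at most $2\epsilon+\gamma/2$, and the midpoints form the required answer. □

**Proof of Thm. 1.** For large $C_0$, every iteration meets the parameter conditions of Sec. 3.1. By Lem. 1, except with probability $\sum_t2d\cdot\delta/(4dt^2)<\delta$, every region contains its true histogram and every iteration uses at most $4hN$ draws. Assume this event. Then $D_\alpha-D_\beta\le\overline D_\alpha-\underline D_\beta$, so any returned answer is $\gamma$-valid.

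By Lem. 4, the algorithm stops no later than the first iteration with
$$N\ge4C_3\,\mathrm{OPT}_\delta(I)\,\frac{\ln(4d\log_2^2N/\delta)}{\ln(1/\delta)}.$$
This occurs for some $N\le C\kappa m$. An iteration costs $O(N+N/(\gamma^2\ln N))$ draws, and these bounds grow geometrically. Summing them proves the first bound.

If $\delta\le1/(d\ln m)$, then $\kappa\le2$. The term $m/(\gamma^2\ln m)$ is at most $m$ when $\ln m\ge\gamma^{-2}$, and at most $e^{1/\gamma^2}$ otherwise. □

**Proof of Thm. 2.** Use the linear extension $D(\nu)=N^{-1}\int f\,d\nu$. We move the true histogram onto the grid $N^{-4}\mathbb Z^2\cap[0,N]^2$ in two steps:

1. Replace each atom with $|z|<N^{-2}$ by an atom of weight $N^2|z|$ at $z/(N^2|z|)$. By homogeneity, the score is unchanged. The total weight is now at most $2N^3$.
2. Split each atom among the corners of its grid square by bilinear interpolation. This changes the score by at most $1/N$.

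Counting any missing weight as placed at $0$, both steps are mean-preserving spreads. Their total variance is $O(1/N)$.

For a 1-Lipschitz function $b$ on the lattice, the second derivatives of $z\mapsto\sum_xb(x)\pi_{hz}(x)$ are at most $2h^2$ in absolute value. So the left side of (2) changes by $O(h^2/N)$. In the same way, each $\phi_\mu(x)$ changes by $O(1/N)$. On the event of Lem. 1, the rounded histogram therefore satisfies (1) and (2) with two thirds of the tolerances.

Now minimize and maximize $D$ over the grid measures in $\mathcal H$, using three quarters of the tolerances. Constraint (1) is a set of linear inequalities. In (2), truncate each count at $4hN$, which changes $W$ by an exponentially small amount. The constraint then becomes a bound on the cost of a flow on a finite lattice, with free supply and demand at the origin. It is linear after adding flow variables. Every feasible measure has total weight at most $2N^5$, so it suffices to round coefficients to precision $N^{-C}$.

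The resulting programs have polynomial size. Their feasible measures lie in $\mathcal R$ and include the rounded histogram. Widen the computed interval by $2/N$ on each side. It then contains the true score and extends at most $\gamma/4$ beyond $[\underline D,\overline D]$ on each side. Lem. 4 leaves a margin of $\gamma/2$, so the proof of Thm. 1 applies. □

**Proof of Thm. 3.** Fix an even integer $q\ge4A$ and let $K\to\infty$. In this proof, constants may depend on $q$.

*The metric.* Put $M=K^{2q}$. For $g=1,\dots,K$, let $u_g=(K+g)u$, where $u$ is chosen so that $2M\sum_gu_g=1$. Put $b=u/K^2$ and $\Gamma=KMb/q^2$. Then
$$u_g/b^2\asymp MK^7,\qquad\Gamma\asymp K^{-3}.$$
Let $Q$ be the Chebyshev polynomial of degree $q$. The function $\psi=\max(1-Q,0)$ is $q^2$-Lipschitz and is supported on $[-1,1]$. Define
$$S_g=\sum_i\psi\Big(\frac{p_{1i}-u_g}b\Big),\qquad D=\frac b{q^2}\sum_g\max(S_g-2M,0).$$
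The windows $[u_g-b,u_g+b]$ are disjoint, so $D$ is admissible. The two allowed answers are $D\ge\Gamma/4$ and $D\le\Gamma/4$. Set $\gamma=\Gamma/8$, and let $p_2$ be a fixed point mass.

*Two priors.* Level $g$ consists of $M$ pairs of values with probabilities $u_g\pm by$. Each pair draws $y$ independently from $(1-\theta_gQ(y))\,\sigma(dy)$, where $\sigma$ is the arcsine law on $[-1,1]$. Under the null prior, all $\theta_g$ are $0$. Under the alternative prior, they are independent uniform signs.

Given $\theta_g$, the variable $S_g$ has mean $2M+\theta_gM$ and variance $O(M)$. So, with probability $1-o(1)$, we have $D=o(\Gamma)$ under the null. With probability $1-o(1)$ under the alternative,
$$\sum_{g:\theta_g=1}(S_g-2M)=(\tfrac12+o(1))KM,$$
and hence $D\ge(\frac12-o(1))\Gamma$. Call such instances typical.

*A verifier for each typical alternative.* Let $m_0=MK^{5-3/(4q)}$. Take a Poisson sample of size $m_0$, and let $\hat p_i$ be the count of value $i$ in the first subset divided by $m_0$. Put
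$$B_g=\{i:|\hat p_i-u_g|\le\sqrt{u_g/m_0}\,\ln K\}.$$
These sets are disjoint. Abstain unless every $B_g$ has exactly $2M$ members.

Apply Chernoff bounds, after merging the values of probability below $1/m_0$ into $O(m_0)$ blocks of mass at most $2/m_0$. On any instance, with probability $1-o(1)$, every $i\in B_g$ has $|p_{1i}-u_g|\le2\sqrt{u_g/m_0}\,\ln K$. On instances similar to the given one, with probability $1-o(1)$, each $B_g$ is exactly level $g$.

The verifier knows the signs $\theta_g$. Put $y_i=(p_{1i}-u_g)/b$ for $i\in B_g$, and let
$$Y=-\sum_{g:\theta_g=1}\ \sum_{i\in B_g}Q(y_i).$$
Since $\psi\ge\max(1-Q,0)$, we have $D\ge bY/q^2$ on every instance.

Factor $Q$ into $q$ linear terms, and estimate each term from a separate Poisson sample of size $m_0$. This gives an unbiased estimate $\hat Y$ whose summands are independent. Each factor has second moment $O(K^{2+3/(4q)}\ln^2K)$. Therefore
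$$\mathrm{Var}\,\hat Y=O(M^2K^{7/4}\ln^{2q}K)=o(K^2M^2).$$
Output $D\ge\Gamma/4$ if $\hat Y\ge3KM/8$, and abstain otherwise. By Chebyshev's inequality, both error probabilities are $o(1)$. Hence $\mathrm{OPT}_{1/100}\le m:=2(q+1)m_0$, and $m\ge\gamma^{-A}$ for large $K$.

*Indistinguishability.* Take a Poisson sample of size $N=MK^{5-2/(3q)}$. Fix a level, and put $\lambda=Nu_g$, $\eta=b/u_g$ and $w=(1-\eta^2)^{-1/2}$. The counts of a pair of values have law
$$\pi^y(x)=\pi^0(x)(1+\eta y)^{x_1}(1-\eta y)^{x_2},\qquad\pi^0=\pi_{(\lambda,\lambda)}.$$
By the symmetry of $\sigma$ and the AM–GM inequality, the null mixture $\bar\pi=\int\pi^y\,d\sigma$ satisfies $\bar\pi(x)\ge\pi^0(x)w^{-|x|}$. Direct summation gives
$$\sum_x\frac{\pi^y(x)\pi^{y'}(x)\,w^{|x|}}{\pi^0(x)}=\exp\big(2\lambda(w-1)+2w\lambda\eta^2yy'\big).$$
Here $\lambda(w-1)\le\lambda\eta^2\asymp K^{-2-2/(3q)}$. Under $\sigma$, the polynomial $Q$ is orthogonal to all polynomials of degree below $q$. Expanding the exponential therefore yields
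$$\xi_g:=\sum_x\frac{\big(\int Q(y)\pi^y(x)\,d\sigma\big)^2}{\bar\pi(x)}=O\big((\lambda\eta^2)^q\big)=O(M^{-1}K^{-2/3}).$$

Let $\theta'$ be an independent copy of the signs. For the two laws of the whole sample,
$$1+\chi^2=\prod_g\mathbb E(1+\theta_g\theta_g'\xi_g)^M\le\exp\Big(\frac12\sum_gM^2\xi_g^2\Big)=1+o(1).$$
So the first $\lfloor N/2\rfloor$ draws have laws within $o(1)$ in total variation under the two priors.

Suppose that the algorithm stopped within $N/2$ draws with probability at least $1/2$ on every typical alternative. It would then output $D\ge\Gamma/4$ by that time with probability at least $0.49-o(1)$ under the alternative prior, and hence also under the null. That answer is not $\gamma$-valid on typical null instances, a contradiction. Finally, $N/m\asymp K^{1/(12q)}$ and $m=K^{O(q)}$, so $N/2\ge m^{1+c}$ for some $c>0$ depending only on $q$. □

## 6 RELATED WORK

Our benchmark follows the order-oblivious instance optimality of Afshani, Barbay and Chan [3] and the unlabeled certificates of Grossman, Komargodski and Naor [8]. The closest results for distributions are those of [1] and [5]. Both concern specific testing problems without slack, so Thm. 1 does not subsume them. It answers the question of [5] in a version with slack, for the distance to every symmetric property.

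Narayanan et al. [14] give instance-optimal sequential estimators for quantities such as means and quantiles. Valiant and Valiant [20] compete with a learner that knows the unlabeled histogram, up to a vanishing additive error, but neither side must certify its output. Hao and Orlitsky [12] compete on each instance with the empirical estimator, whereas we compete with all verifiers.

General worst-case theories include P. Valiant's canonical tester [21], the duality between linear estimators and lower bounds [15, 19], and profile maximum likelihood [2]. Keeping frequent values and exchanging rare ones under a Poisson approximation is an idea from [21]. Our hybrid makes this exchange random, with the weight in (3), and applies it to each instance separately.

The accuracy $1/\sqrt{\log N}$ in Lem. 2 is the familiar scale for recovering histograms [9, 11, 16, 18], including those of several populations [16]. We proved the weighted form that the hybrid requires.

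## 7 CONCLUSION

For every label-invariant Lipschitz metric and every fixed slack, one fingerprint-based confidence region matches the best instance-specific verifier up to an absolute constant factor and an additive term. This holds when the failure probability is at most $\min\{1/100,1/(d\ln m)\}$. In general, the slack cannot be made polynomially small.

The results concern sampling with replacement and no promised support size. We have not optimized the constants or the size of the linear programs, and we report no experiments. The best dependence of the additive term on $\gamma$ remains open, as does the optimal allocation of reads among individual columns.
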